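# The restarted Hestenes-Stiefel method with averaged output has complexity exponent 11/6 on functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hestenes-Stiefel (HS) conjugate gradient (CG) method is often restarted when two consecutive gradients are far from orthogonal. We ask how often this happens and how much the method gains over steepest descent. The objective may be nonconvex; it has a bounded level set and a Lipschitz gradient and Hessian. We keep the restarted HS coefficient of Salleh and Alhawarat, test stationarity also at a running average of the iterates, and add a second restart test that needs no problem constants. The line search is exact (first stationary point), or is a strong Wolfe-Powell search followed by one secant correction. A gradient of norm at most $\varepsilon$ is then found in $O(\varepsilon^{-11/6})$ iterations with $O(\varepsilon^{-5/3})$ restarts, independently of the dimension. With exact searches and the same output, the iteration bound also holds for the classical HS and Polak-Ribière-Polyak methods with a suitable restart period. Both exponents are sharp when the dimension is unrestricted. The lower bounds hold, under exact searches and for every restart period, for all two-term CG methods that follow linear CG on quadratic pieces and restart when the HS coefficient vanishes. These methods therefore cannot reach the optimal first-order exponent $7/4$.

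**Keywords:** conjugate gradient method; Hestenes-Stiefel formula; restart condition; Wolfe-Powell line search; worst-case complexity

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in\mathbb R^n,$$
where $f$ is smooth and possibly nonconvex. Write $g=\nabla f$ and $g_k=g(x_k)$. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_1=0. \tag{1}$$
The Hestenes-Stiefel (HS) [1], Fletcher-Reeves (FR) [2] and Polak-Ribière-Polyak (PRP) [3] coefficients are
$$\beta_k^{\rm HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$
HS and PRP coincide under exact line searches. In practice the step is usually required to satisfy the strong Wolfe-Powell (SWP) conditions
$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k,\qquad |g(x_k+\alpha d_k)^Td_k|\le\sigma|g_k^Td_k|. \tag{2}$$

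We call an index $k\ge2$ with $\beta_k=0$ a *restart*. The restarts divide the steps into *cycles*. Powell [4] explained the good behavior of PRP by its tendency to restart by itself, and proposed to restart when $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$. Gilbert and Nocedal [5] proved convergence, under a sufficient descent condition, for the nonnegative truncations HS+ and PRP+. Salleh and Alhawarat [6] introduced
$$\beta_k^{\rm ZA}=\begin{cases}\beta_k^{\rm HS},&\text{if }|g_k^Tg_{k-1}|<\|g_k\|^2,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$
They argued from experiments that (3) is efficient and does not restart too often. Their analysis bounds neither the iterations nor the restarts.

The quantitative theory of HS and PRP is limited. Periodic restarts give $n$-step quadratic convergence near a nondegenerate minimizer [7], but the worst-case analysis in [8] finds no advantage over steepest descent on smooth strongly convex functions. For nonconvex $f$, the safeguarded CG methods in [9, 10] reach $\|g\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is the order of steepest descent. The method in [11] is accelerated on convex functions, and obtains this by switching to Nesterov steps. When the Hessian is Lipschitz continuous, specially designed momentum methods need $O(\varepsilon^{-7/4})$ gradients [13, 14], following [12], and this order is optimal [15]. We know of no published dimension-free bound below $\varepsilon^{-2}$ for the HS or PRP recurrence.

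Let $L$ and $M$ be the Lipschitz constants of the gradient and the Hessian, and let $\Delta$ bound the initial objective gap. We show that, for small $\varepsilon$, the worst case of the restarted HS method is of order
$$\Delta L^{2/3}M^{1/6}\varepsilon^{-11/6}\ \text{ iterations}\qquad\text{and}\qquad \Delta(LM)^{1/3}\varepsilon^{-5/3}\ \text{ restarts}.$$

The upper bounds (Theorem 3.1) are for (3) with an exact or secant-corrected SWP search and two additions: an averaged output and a second restart rule. Propositions 4.1 and 4.2 show that the theorem fails if either addition is dropped. Theorem 3.2 treats the classical periodically restarted methods. The lower bounds (Theorem 4.1) use exact searches and also apply to the unmodified methods. We count iterations, not the trial points inside a line search.

Several tools come from earlier work. On a quadratic, our average is minimal residual smoothing [16]. Certifying stationarity at an average is a device of [13, 14], and inequality (12) below is taken from [14]. Our examples start from Forsythe's two-cycles of restarted linear CG [17]; see also [18].

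## 2 Motivation and the new modification

Since $\beta_k^{\rm ZA}\ge0$, the vector $-d_k$ is a positive combination of the gradients of the current cycle. We average the iterates with the same weights:
$$w_k=1+\beta_kw_{k-1},\qquad z_k=\frac{x_k+\beta_kw_{k-1}z_{k-1}}{w_k}. \tag{4}$$
Thus $z_k$ is a convex combination of the iterates, and $-d_k/w_k$ is the same combination of their gradients.

For linear CG we have $g(z_k)=-d_k/w_k$. The gradients are mutually orthogonal, so $\|d_k\|^2=w_k\|g_k\|^2$, and hence
$$\|g(z_k)\|\,\|d_k\|=|g_k^Td_k|. \tag{5}$$
Our second test restarts when the left side exceeds twice the right side. Like (3), it never interrupts linear CG.

We allow either of the following line searches.

**(E)** The step $\alpha_k$ is the smallest positive zero of $g(x_k+\alpha d_k)^Td_k$. In this case we put $\delta=1/3$ in all bounds.

**(W)** Fix $0<\delta<\sigma\le1/3$. Find $\alpha'$ satisfying (2), and form the secant step
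$$\alpha''=\alpha'\,\frac{g_k^Td_k}{(g_k-g(x_k+\alpha'd_k))^Td_k}.$$
Take $\alpha_k=\alpha''$ if it satisfies (2), and $\alpha_k=\alpha'$ otherwise.

The values $\delta=0.01$ and $\sigma=0.1$ used in [6] are allowed in (W).

**Algorithm 1**

- *Step 0.* Choose $x_1$ and $\varepsilon>0$, and set $k=1$.
- *Step 1.* If $\|g_k\|\le\varepsilon$, return $x_k$.
- *Step 2.* Compute $\beta_k$ by (3), with $\beta_1=0$. Compute $d_k$, $w_k$ and $z_k$ by (1) and (4).
- *Step 3.* If $\|g(z_k)\|\le\varepsilon$, return $z_k$.
- *Step 4.* If $\|g(z_k)\|\|d_k\|>2|g_k^Td_k|$, reset $\beta_k=0$, $d_k=-g_k$, $w_k=1$ and $z_k=x_k$.
- *Step 5.* Compute $\alpha_k$ by (E) or (W), set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

With (W), an iteration costs one SWP search and at most two further gradients and one further function value. The tolerance is used only for stopping.

## 3 Complexity of the restarted HS method

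**Assumption 1**

I. The level set $\{x:f(x)\le f(x_1)\}$ is bounded, and $f(x_1)-\inf f\le\Delta$.

II. The function $f$ is twice continuously differentiable, and there are $L,M>0$ such that, for all $x,y\in\mathbb R^n$,
$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|.$$

Boundedness serves only to make (E) well defined. Throughout this section Assumption 1 holds and $0<\varepsilon\le L^2/M$. Put
$$\eta=\Big(\frac{M\varepsilon}{L^2}\Big)^{1/3}\le1,\qquad Q=\frac{L\Delta}{\varepsilon^2},\qquad \tau=\frac{\varepsilon^2}{10L\eta},\qquad h=\frac{4M\tau^2}{\varepsilon^3}=\frac\eta{25}. \tag{6}$$
We normalize the iteration by
$$p_k=\frac{d_k}{-g_k^Td_k},\qquad t_k=-\alpha_kg_k^Td_k,\qquad W_k=\frac{w_k}{-g_k^Td_k},\qquad S_k=\|p_k\|^2,$$
and write
$$\sigma_k=g_{k+1}^Tp_k,\qquad \nu_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2}.$$
Then $x_{k+1}=x_k+t_kp_k$, $g_k^Tp_k=-1$ and $|\sigma_k|\le1/3$. The *total* of a set of steps is the sum of their $t_k$.

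**Lemma 3.1** *Every direction formed by Algorithm 1 is a descent direction, and*
$$p_k=a_kp_{k-1}-\frac{b_kg_k}{\|g_k\|^2},\qquad W_k=a_kW_{k-1}+\frac{b_k}{\|g_k\|^2},\qquad S_k=a_k^2S_{k-1}+\frac{b_k\rho_k}{\|g_k\|^2}. \tag{7}$$
*Here $a_k=0$ and $b_k=\rho_k=1$ if $\beta_k=0$. Otherwise*
$$b_k=\frac{1+\sigma_{k-1}}{1+\nu_k\sigma_{k-1}},\qquad a_k=\frac{1-\nu_k}{1+\nu_k\sigma_{k-1}}=1-\nu_kb_k,\qquad\rho_k=b_k-2a_k\sigma_{k-1}.$$
*Every direction used in Step 5 satisfies*
$$\|p_k\|\le2/\varepsilon. \tag{8}$$

*Proof* The case $\beta_k=0$ is immediate. Otherwise $|\nu_k|<1$. By induction $p_{k-1}$ is defined and $p_{k-1}^T(g_k-g_{k-1})=1+\sigma_{k-1}$, so
$$d_k=-g_k+\frac{1-\nu_k}{1+\sigma_{k-1}}\|g_k\|^2p_{k-1},\qquad -g_k^Td_k=\frac{\|g_k\|^2}{b_k}>0.$$
Dividing $d_k$ and $w_k$ by the last quantity gives the first two identities in (7). The third follows by taking squared norms in the first. If the direction passes Steps 3 and 4, then $\|p_k\|\le2/\|g(z_k)\|<2/\varepsilon$. □

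**Lemma 3.2** *Every step satisfies $f(x_k)-f(x_{k+1})\ge\delta\min\{t_k,\tau\}$. If $t_k\le\tau$, then $|\sigma_k|\le h$.*

*Proof* Let $\varphi(t)=f(x_k+tp_k)$, so $\varphi'(0)=-1$. By (8), $\varphi''$ is Lipschitz with constant $\mu=8M/\varepsilon^3$, and $\mu\tau^2=2h\le0.08$. The trapezoidal rule gives
$$\varphi(t)-\varphi(0)\le\frac t2\big(\varphi'(t)-1\big)+\frac{\mu t^3}{12}. \tag{9}$$

For (E), we have $\sigma_k=0$ and $\varphi'\le0$ on $[0,t_k]$. Applying (9) at $t=\min\{t_k,\tau\}$ gives the decrease.

For (W), the decrease follows from (2). Let $t'$ and $t''$ correspond to $\alpha'$ and $\alpha''$, so that $t'=(1+\varphi'(t'))t''$. If $t_k\le\tau$, then $t''\le3\tau/2$ and $\mu t''^2\le0.18$. The linear interpolant of $\varphi'$ at $0$ and $t'$ vanishes at $t''$. Therefore
$$|\varphi'(t'')|\le\frac\mu2t''|t''-t'|\le\frac{\sigma\mu}2t''^2\le0.09\,\sigma.$$
Now (9) gives $\varphi(t'')-\varphi(0)\le-t''/3$. Thus the secant step is accepted, $t''=t_k\le\tau$, and $|\sigma_k|\le\sigma h\le h$. □

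Call step $k$ *short* if either $\beta_k=0$ and $t_k\le\tau$, or $\beta_k>0$ and $t_{k-1}+t_k\le\tau$. The next lemma is where the conjugacy condition of the HS formula is used. It requires no convexity.

**Lemma 3.3** *If step $k$ is short, then*
$$\|g_k\|^2\le2Lt_k,\qquad |g_{k+1}^Tg_k|\le\frac{\varepsilon^2t_k}{20\tau}. \tag{10}$$
*If also $\|g_{k+1}\|>\varepsilon$, then $\beta^{\rm ZA}_{k+1}>0$, and the direction formed in Step 2 has*
$$|a_{k+1}-1|\le0.06\,t_k/\tau,\qquad0.9\le b_{k+1}\le1.1,\qquad0.8\le\rho_{k+1}\le1.2. \tag{11}$$

*Proof* Let $H_i=\int_0^1\nabla^2f(x_i+st_ip_i)\,ds$. Then
$$g_{i+1}-g_i=t_iH_ip_i,\qquad t_ip_i^TH_ip_i=1+\sigma_i>0.$$

Case 1. If $\beta_k=0$, then $1-h\le1+\sigma_k\le Lt_k/\|g_k\|^2$. Also $|g_{k+1}^Tg_k|=|\sigma_k|\|g_k\|^2\le h\|g_k\|^2$.

Case 2. If $\beta_k>0$, then $|\sigma_{k-1}|,|\sigma_k|\le h\le0.04$ by Lemma 3.2. Since $|\nu_k|<1$, we have $b_k\le1.1$, $1/b_k\le1.1$ and $0<a_k/b_k\le2.1$. Comparing $H_k$ and $H_{k-1}$ with $\nabla^2f(x_k)$ and using (8), we obtain $\|H_k-H_{k-1}\|\le M\tau/\varepsilon$. Hence
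$$t_k\,|p_k^T(H_k-H_{k-1})p_i|\le h,\qquad i=k-1,k.$$

The conjugacy condition $d_k^T(g_k-g_{k-1})=0$ says that $p_k^TH_{k-1}p_{k-1}=0$. Evaluate the quadratic form of $H_{k-1}$ at
$$b_kg_k/\|g_k\|^2=a_kp_{k-1}-p_k.$$
This gives
$$\frac{Lb_k^2}{\|g_k\|^2}\ge a_k^2p_{k-1}^TH_{k-1}p_{k-1}+p_k^TH_{k-1}p_k\ge\frac{1-2h}{t_k}.$$
Conjugacy also gives
$$|g_{k+1}^Tp_{k-1}|=|\sigma_{k-1}+t_kp_k^T(H_k-H_{k-1})p_{k-1}|\le2h.$$
Consequently,
$$|g_{k+1}^Tg_k|=\frac{\|g_k\|^2}{b_k}\,|a_kg_{k+1}^Tp_{k-1}-\sigma_k|\le6h\|g_k\|^2.$$

In both cases $\|g_k\|^2\le2Lt_k$ and $|g_{k+1}^Tg_k|\le12hLt_k$. Since $hL\tau=\varepsilon^2/250$, this proves (10). If $\|g_{k+1}\|>\varepsilon$, then $|\nu_{k+1}|\le t_k/(20\tau)<1$. Now (11) follows from Lemma 3.1 and $|\sigma_k|\le0.04$. □

**Lemma 3.4** *Suppose that steps $j,\dots,k$ belong to one cycle and have total $T\le\tau$.*

(i) *If $\beta_j=0$ and the algorithm does not stop at iteration $k+1$, then $k+1$ is not a restart.*

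(ii) *The number of these steps is at most $2+4\sqrt{LT}/\varepsilon$. If $\beta_j=0$, it is at most $4\sqrt{LT}/\varepsilon$.*

*Proof* (i) All the steps are short, so (3) does not cause a restart at $k+1$. It remains to check Step 4 for the quantities formed in Step 2. By (11), the products $\Pi_i=a_{i+1}\cdots a_{k+1}$, $j\le i\le k+1$, lie in $[0.9,1.1]$. By (7),
$$W_{k+1}=\sum_{i=j}^{k+1}\frac{\Pi_ib_i}{\|g_i\|^2},\qquad S_{k+1}=\sum_{i=j}^{k+1}\frac{\Pi_i^2b_i\rho_i}{\|g_i\|^2}\le1.32\,W_{k+1}.$$

For a convex combination $z=\sum\theta_ix_i$, Taylor expansion of $g$ at $z$ gives [14, Lemma 2]
$$\Big\|g(z)-\sum\theta_ig_i\Big\|\le\frac M2\sum\theta_i\|x_i-z\|^2. \tag{12}$$
By (8), the points $x_j,\dots,x_{k+1}$ have diameter at most $2\tau/\varepsilon$. For $z=z_{k+1}$, the right side of (12) is therefore at most $h\varepsilon/2\le\varepsilon/50$. Moreover $\sum\theta_ig_i=-p_{k+1}/W_{k+1}$. Since $\|g(z_{k+1})\|>\varepsilon$, we obtain
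$$\|g(z_{k+1})\|\,\|p_{k+1}\|\le\frac{50}{49}\,\frac{S_{k+1}}{W_{k+1}}<2.$$
Thus Step 4 does not restart.

(ii) Let $I=\{j,\dots,k\}$ if $\beta_j=0$, and $I=\{j+2,\dots,k\}$ otherwise. Steps $j+1,\dots,k$ are short, and so is step $j$ in the first case. Hence (7), (8) and (11) give
$$\frac4{\varepsilon^2}\ge S_k\ge0.9^3\cdot0.8\sum_{i\in I}\frac1{\|g_i\|^2}\ge\frac12\sum_{i\in I}\frac1{\|g_i\|^2}.$$
By the Cauchy-Schwarz inequality and (10),
$$|I|^2\le\sum_{i\in I}\|g_i\|^2\sum_{i\in I}\|g_i\|^{-2}\le\frac{16LT}{\varepsilon^2}.$$
This proves (ii). □

**Theorem 3.1** *Let Assumption 1 hold and $0<\varepsilon\le L^2/M$. Then Algorithm 1, with line search (E) or (W), returns a point whose gradient has norm at most $\varepsilon$. Its number of steps $N$ and number of restarts $R$ satisfy*
$$N\le\frac{86\,\Delta L^{2/3}M^{1/6}}{\delta\,\varepsilon^{11/6}}+\frac4\varepsilon\sqrt{\frac{L\Delta}\delta}+2,\qquad R\le\frac{10\,\Delta(LM)^{1/3}}{\delta\,\varepsilon^{5/3}},$$
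*where $R$ counts the restarts among the $N$ steps taken.*

*Proof* Consider any finite initial part of the run. By Lemma 3.2, a set of steps with total greater than $\tau$ lowers $f$ by at least $\delta\tau$. Hence there are at most $\Delta/(\delta\tau)=10\eta Q/\delta$ disjoint sets of this kind. By Lemma 3.4(i), every cycle except the last is such a set. This proves the bound on $R$.

Cut each cycle into consecutive blocks, closing a block as soon as its total exceeds $\tau$. Each cycle leaves at most one unclosed block, whose total is at most $\tau$. Apart from the unclosed block of the last cycle, there are at most $20\eta Q/\delta$ blocks.

Apply Lemma 3.4(ii) to each of these blocks with its last step removed. Each has at most
$$3+\frac{4\sqrt{L\tau}}\varepsilon=3+\frac4{\sqrt{10\eta}}\le\frac{4.3}{\sqrt\eta}$$
steps. The remaining block has total at most $\Delta/\delta$ by Lemma 3.2, so it has at most $2+4\sqrt{Q/\delta}$ steps. Thus
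$$N\le86\sqrt\eta\,Q/\delta+4\sqrt{Q/\delta}+2.$$
In particular the run is finite. Substituting (6) completes the proof. □

A periodic restart can replace Step 4. The iterates are then exactly those of the classical method, and the average affects only the output.

**Theorem 3.2** *Let Assumption 1 hold and $0<\varepsilon\le L^2/M$. Run the HS, PRP, HS+, PRP+ or ZA method with line search (E), and restart whenever a cycle has reached $m$ steps. Stop by Step 1, or by Step 3 when the coefficients of the current cycle are nonnegative. Then the number of steps satisfies*
$$N\le m+\Big(30\eta m+\frac{48}m\Big)Q.$$
*For $m=\lceil\eta^{-1/2}\rceil$ this gives $N\le m+108\,\Delta L^{2/3}M^{1/6}\varepsilon^{-11/6}$.*

*Proof* Under (E), all these methods are descent methods, and their coefficients agree when $|\nu_k|<1$. Consider a cycle other than the last. By induction with Lemmas 3.3 and 3.4(i), it coincides with a cycle of Algorithm 1 from the same point, up to and including its $m$th step or the first step at which its total exceeds $\tau$, whichever comes first.

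If the total exceeds $\tau$, then $f$ falls by at least $\tau/3$. Otherwise the cycle has $m$ steps, and its total is at least $m^2\varepsilon^2/(16L)$ by Lemma 3.4(ii). Then $f$ falls by at least $m^2\varepsilon^2/(48L)$. Hence there are at most $1+30\eta Q+48Q/m^2$ cycles, each with at most $m$ steps. □

## 4 Worst-case examples and discussion

In this section we ignore stopping tests. We consider methods (1) with exact line searches and a period $\bar m\in\{1,2,\dots,\infty\}$, meaning that a cycle is ended once it has $\bar m$ steps. Before that, $\beta_k$ may be chosen by any rule with the following two properties.

**(P1)** If $f$ and its gradient agree with those of a convex quadratic on the convex hull of the iterates of the current cycle, including $x_k$, then $\beta_k=\beta_k^{\rm HS}$.

**(P2)** If $g_k^T(g_k-g_{k-1})=0$, then $\beta_k=0$.

In the situation of (P1), the cycle is a run of linear CG and its gradients are orthogonal. The class therefore contains HS, PRP, HS+, PRP+, ZA, the hybrid methods of [5, 19] and the Dai-Liao method [20]. It contains Algorithm 1 by (5). It also contains FR when Powell's test restarts it along $-g_k$.

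Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $O$ and $\asymp$ involve only absolute constants.

**Theorem 4.1** *There are absolute constants $c,C_0>0$ with the following property. Let $L,M,\Delta,\varepsilon>0$ satisfy*
$$\varepsilon\le L^2/M,\qquad\Delta\ge C_0\,\varepsilon^{3/2}M^{-1/2},$$
*and let $\bar m$ be any period. Then there are a $C^\infty$ function of $O(\eta^{-1/2})$ variables and a starting point satisfying Assumption 1, and a half-space on which $\|g\|>\varepsilon$, such that the following holds. Every method with exact line searches, period $\bar m$ and properties (P1) and (P2) stays in that half-space for at least*
$$c\Big(\frac{\Delta L^{2/3}M^{1/6}}{\varepsilon^{11/6}}+\frac{L\Delta}{\bar m\,\varepsilon^2}\Big)$$
*steps, and makes at least $c\,\Delta(LM)^{1/3}\varepsilon^{-5/3}$ restarts during them. Each of these steps goes to the unique stationary point on its line, and is also an admissible outcome of (W).*

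Because a half-space is convex, no other way of averaging the iterates can improve the bound. The case $\bar m=1$ shows that steepest descent needs order $\varepsilon^{-2}$ steps on the same class.

For the proof, let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and write $x^{(i)}=e_i^Tx$. Given nodes $0=\lambda_0<\dots<\lambda_m$, put
$$A=\operatorname{diag}(\lambda_i),\qquad\chi(\lambda)=\prod_i(\lambda-\lambda_i),\qquad\omega_i=\Big|\frac{\chi'(0)}{\chi'(\lambda_i)}\Big|.$$
Then $\omega_0=1$, and
$$\omega_i^{-1}=\prod_{l\ne0,i}|1-\lambda_i/\lambda_l|,\qquad i\ge1. \tag{13}$$
For the nodes $\sin^2(j\pi/2K)$, $0\le j\le K$, these weights are $1,2,\dots,2,1$; see [21].

**Lemma 4.1** *Apply linear CG to a quadratic with Hessian $A$. Suppose that the initial gradient $u$ has $u_0=1$ and no zero component. Then $m$ steps are well defined, and $g_{m+1}=v$, where $v_i=(-1)^i\omega_i/u_i$. Moreover,*
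$$\|u\|^{-2}\le\|p_k\|^2=-p_k^{(0)}\le1\quad(1\le k\le m),\qquad\sum_{k=1}^mt_k=\sum_{i=1}^m\frac{(v_i-u_i)^2}{\lambda_i}, \tag{14}$$
$$p_m=\frac v{\|v\|^2}-e_0,\qquad t_m=\frac{\|v\|^4}{v^TAv},\qquad g_m=v-\frac{\|v\|^2}{v^TAv}Av. \tag{15}$$

*Proof* The matrix $A$ is positive definite on $\mathcal K=\{P(A)u:\deg P<m\}$, because a nonzero polynomial of such degree cannot vanish at all of $\lambda_1,\dots,\lambda_m$. Every gradient has zeroth component $1$. The usual CG induction therefore gives nonzero orthogonal gradients $g_1,\dots,g_{m+1}$, of which the first $m$ span $\mathcal K$, and
$$p_k=-\sum_{i\le k}\frac{g_i}{\|g_i\|^2},\qquad t_k=\frac1{p_k^TAp_k}.$$

Lagrange interpolation gives $\sum_iP(\lambda_i)/\chi'(\lambda_i)=0$ for $\deg P<m$. Thus $v\perp\mathcal K$. Since $v_0=1$, we have $v=g_{m+1}$.

Expanding $e_0$ in the basis of gradients gives $e_0=\sum_{i\le m+1}g_i/\|g_i\|^2$. This yields the first part of (14) and the formula for $p_m$. The rest of (15) follows from $v=g_m+t_mAp_m$.

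Finally, $(v-u)^Tp_k=1$ for each $k\le m$. Hence $\sum t_k=(v-u)^T(x_{m+1}-x_1)$, and $v-u=A(x_{m+1}-x_1)$ gives the second part of (14). □

By a *model of length $m$* we mean a smooth function
$$f_0(x)=x^{(0)}+\tfrac12x^TAx+\phi(x),\qquad\lambda_m\le4,\qquad\|\nabla^l\phi\|\le Cm^{-2l}\quad(0\le l\le3),$$
together with a point $x_1$ such that $x_1^{(0)}=0$ and $f_0(x_1)\le Cm^2$. We require that the HS method with exact searches, restarted every $m$ steps, behave as follows from $x_1$.

(a) On the convex hull of the first $m$ points of each cycle, $f_0$ and its gradient agree with those of a convex quadratic.

(b) On each search line, the second derivative of $f_0$ is positive and varies by a factor of at most $3/2$.

(c) The coordinate $x_k^{(0)}$ decreases with $k$, by the same amount $D\le Cm^2$ in each cycle.

**Lemma 4.2** *For every $m\ge1$ there is a model of length $m$ with $\phi=0$ and $\|g_k\|^2\ge m$ for all $k$.*

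*Proof* Take $\lambda_i=\sin^2(i\pi/2m)\ge i^2/m^2$ and $u_i=\sqrt{\omega_i}$. Let $x_1$ be the point with gradient $u$ and $x_1^{(0)}=0$. Then $v=Ju$, where $J=\operatorname{diag}((-1)^i)$.

Put $D=-x_{m+1}^{(0)}$. By (14), both $D$ and $f_0(x_1)$ are at most $C\sum_{i\ge1}\lambda_i^{-1}\le Cm^2$. The isometry $x\mapsto Jx-De_0$ lowers $f_0$ by $D$ and maps $x_1$ to $x_{m+1}$. It therefore maps each cycle to the next, and (a)-(c) follow.

The quantity $\cos(ik\pi/m)$ is a polynomial of degree $k$ in $\lambda_i$ with value $1$ at $0$. By discrete cosine orthogonality, $g_{k+1}$ has components $\sqrt{\omega_i}\cos(ik\pi/m)$ for $0\le k\le m$. Its squared norm is $m$ or $2m$. □

In Lemma 4.2 the restart is imposed by the counter. Without it, the next direction would be $-e_0$, along which $f_0$ is unbounded below. The next lemma shows that a perturbation with third derivative $O(m^{-6})$ makes the HS formula discard this direction in every cycle.

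**Lemma 4.3** *For every sufficiently large $m$ there is a model of length $m$ in which $g_k^T(g_k-g_{k-1})=0$ at every restart.*

*Proof* The proof has four parts.

*The nodes.* Put $K=m-4$ and $\zeta_j=\sin^2(j\pi/2K)\asymp j^2/m^2$ for $1\le j\le K$. For a parameter $\vartheta\in(0,1]$, let $\lambda_0,\dots,\lambda_m$ be
$$0,\quad\zeta_1/3,\quad2\zeta_1/3,\quad\zeta_1,\dots,\zeta_K=1,\quad3,\quad3+\vartheta.$$
The weight at $\zeta_j$ is $1$ or $2$ times
$$\frac{\lambda_1\lambda_2}{(\zeta_j-\lambda_1)(\zeta_j-\lambda_2)}\cdot\frac{3(3+\vartheta)}{(3-\zeta_j)(3+\vartheta-\zeta_j)}\asymp j^{-4}.$$
For $i=1,2$, the ratios $\lambda_i/\lambda_l$ with $l\ge3$ are at most $2/3$ and have a bounded sum. Hence $\omega_1\asymp\omega_2\asymp1$ by (13). It follows that, uniformly in $\vartheta$,
$$\sum_{i\le m-2}\omega_i\asymp1,\qquad\Lambda_-:=\sum_{i\le m-2}\omega_i\lambda_i\asymp m^{-2}.$$

Let $\Lambda_+=\omega_{m-1}\lambda_{m-1}+\omega_m\lambda_m$. By (13), $\Lambda_+\le7\cdot2^{-K}$ at $\vartheta=1$, and $\Lambda_+\to\infty$ as $\vartheta\to0$. Let $\vartheta_0$ be the largest $\vartheta\in(0,1)$ with $\Lambda_+=2\Lambda_-$. From now on $\vartheta\in[\vartheta_0,1]$, so that $\Lambda_+\le2\Lambda_-$.

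*The gradients.* Put $r_i=1-\lambda_i/2$ for $i\ne1$. Then $1/2\le|r_i|\le1$, and only $r_{m-1}$ and $r_m$ are negative. Define $r_1$ by
$$\omega_1\Big(1-\frac1{r_1}\Big)=\frac12\sum_{i\ge2}\frac{\omega_i\lambda_i}{|r_i|}. \tag{16}$$
The right side is $O(m^{-2})$, so $r_1=1+O(m^{-2})$. Set
$$u_i=\sqrt{\omega_i|r_i|},\qquad v_i=(-1)^i\sqrt{\omega_i/|r_i|},\qquad u_i^+=r_iv_i.$$
The vectors $u$ and $v$ are related as in Lemma 4.1, whose notation we now use. Also $u^+=Ju$ for a diagonal sign matrix $J$ with $Je_0=e_0$ and $Je_1=-e_1$.

We have $\|u\|\asymp\|v\|\asymp1$ and $v^TAv\asymp\lambda_1\asymp m^{-2}$. Thus (14) and (15) give
$$cm^2\le t_m\le\sum_{k\le m}t_k\le Cm^2. \tag{17}$$
Equation (16) says that $v^Tu^+=\|v\|^2$. By (15),
$$p_m^Tu^+=0, \tag{18}$$
and
$$(u^+-g_m)^Tu^+=\|u^+-v\|^2+\frac{\|v\|^2}{v^TAv}(\Lambda_--\Lambda_+).$$
Here $\|u^+-v\|^2\le(r_1-1)^2v_1^2+v^TAv=O(m^{-2})$. For large $m$, the right side of the last display is therefore positive at $\vartheta=1$ and negative at $\vartheta=\vartheta_0$. By continuity we can fix $\vartheta$ so that
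$$(u^+-g_m)^Tu^+=0. \tag{19}$$

*One cycle.* Put $\xi=(r_1-1+\lambda_1/2)v_1=O(m^{-2})$ and
$$q(x)=x^{(0)}+\tfrac12x^TAx-\tfrac12\xi x^{(1)}.$$
Let $x_1$ satisfy $\nabla q(x_1)=u$ and $x_1^{(0)}=0$. Then $\|x_1\|$ and $|q(x_1)|$ are $O(m^2)$. Let $x_1,\dots,x_m$ be the linear CG iterates for $q$. Shorten the last step slightly by setting
$$\tilde x=x_m+\big(t_m-\tfrac12\|v\|^2\big)p_m.$$
By (15), $\nabla q(\tilde x)=v-Av/2=Ju-\xi e_1$.

Put $D'=-x_m^{(0)}$ and $D=-\tilde x^{(0)}$. By (14) and (17),
$$0<D'<D\le Cm^2,\qquad D-D'\ge cm^2,\qquad\|x_k\|\le Cm^2\quad(k\le m).$$
Let $Gx=Jx-De_0$. For $i\ge2$ we have $\lambda_i\tilde x^{(i)}=(Ju)_i=\lambda_i(Jx_1)^{(i)}$. We also have $\lambda_1\tilde x^{(1)}=-u_1-\xi/2=-\lambda_1x_1^{(1)}$. Hence $\tilde x=Gx_1$.

*The function.* Choose a smooth $B:\mathbb R\to[-1,1]$ with $B=1$ on $[-D',0]$ and $B(s-D)=-B(s)$. Since $D-D'\ge cm^2$, we may require $|B^{(l)}|\le Cm^{-2l}$ for $l\le3$. Choose a smooth odd $\Psi$ with $\Psi(s)=s$ on an open interval containing $x_1^{(1)},\dots,x_m^{(1)}$, and with $|\Psi^{(l)}|\le Cm^{2-2l}$ for $0\le l\le3$. Put
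$$\phi(x)=-\tfrac12\xi\,B(x^{(0)})\,\Psi(x^{(1)}).$$
Then $\|\nabla^l\phi\|\le Cm^{-2l}$ for $0\le l\le3$, and $f_0(Gx)=f_0(x)-D$.

On the convex hull of $x_1,\dots,x_m$, the functions $f_0$ and $q$ have the same values and gradients. By (14) and (17), the second derivative of $t\mapsto f_0(x_k+tp_k)$ is everywhere
$$t_k^{-1}+O(m^{-4})=t_k^{-1}\big(1+O(m^{-2})\big).$$
So each search line has a unique stationary point, and the HS method visits $x_1,\dots,x_m$.

By the symmetry, $\nabla f_0(\tilde x)=Ju=u^+$. By (18), the next iterate is $\tilde x$, and by (19) the HS numerator vanishes there. The isometry $G$ maps this cycle to the next, and so on. This proves (a)-(c) and the lemma. □

*Proof of Theorem 4.1* Let $m_*=\lceil C_1\eta^{-1/2}\rceil$, where $C_1$ is a large absolute constant, and let $m=\min\{\bar m,m_*\}$. Use the model of Lemma 4.2 if $\bar m<m_*$, and that of Lemma 4.3 otherwise.

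Fix a smooth convex function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma'=2$ on $[1,\infty)$. Put $\gamma=2\varepsilon$ and $\ell=C_2\sqrt{\varepsilon/M}$, and define
$$f(x)=\frac{10\gamma^2}L\,f_0\Big(\frac{Lx}{10\gamma}\Big)+\gamma\ell\,\Gamma\Big(\frac{-x^{(0)}-\Delta/(2\gamma)}\ell\Big). \tag{20}$$
The starting point is that of the model multiplied by $10\gamma/L$.

We first check Assumption 1. For large $C_1$, the first term of (20) has Hessian norm at most $L/2$. Its third derivative is zero or at most $CL^2m_*^{-6}/\varepsilon\le M/2$. The second and third derivatives of the second term are at most $C\varepsilon/\ell$ and $C\varepsilon/\ell^2$. Since $M\varepsilon\le L^2$, these are at most $L/2$ and $M/2$ for large $C_2$. The function $f$ is coercive. Since $\Gamma(s)\ge s-1$,
$$f(x_1)-\inf f\le\frac\Delta2+\frac{C\gamma^2m^2}L+\gamma\ell. \tag{21}$$
Because $\eta\le1$, the last two terms are $O(\varepsilon^{3/2}M^{-1/2})$. So (21) is at most $\Delta$ when $C_0$ is large.

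On the half-space $x^{(0)}\ge-\Delta/(2\gamma)$, the second term of (20) vanishes and $e_0^Tg>\gamma/2=\varepsilon$. That term is convex, so $f$ is strictly convex on each search line of the model.

While the scaled run of the model remains in the half-space, every method under consideration follows it. Inside a cycle this is forced by (a) and (P1). At the end of a cycle it is forced by the counter or by (P2). By (b), each exact step lowers $f$ by at least $-\alpha_kg_k^Td_k/3$. It therefore satisfies (2), and the secant correction leaves it unchanged.

By (c), the half-space contains
$$\Big\lfloor\frac{L\Delta}{20\gamma^2D}\Big\rfloor \tag{22}$$
complete cycles. Since $Q\ge C_0\eta^{-3/2}$ and $m^2\le C/\eta$, for large $C_0$ this number is at least $2$ and at least $cQ/m^2$. Hence there are at least $c\eta Q$ restarts, and at least $cQ/m\ge c(\sqrt\eta+1/\bar m)Q$ steps. □

We finish by showing that both additions in Algorithm 1 are needed. The first proposition concerns the averaged output; a related quadratic example appears in [22, Proposition 4.1].

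**Proposition 4.1** *Under the hypotheses of Theorem 4.1, with $C_0$ large enough, there is a problem satisfying Assumption 1 on which every method covered by that theorem has $\|g_k\|>\varepsilon$ for all $k\le cL\Delta\varepsilon^{-2}$.*

*Proof* Use (20) with the model of Lemma 4.2, with $m=\min\{\bar m,\lfloor c_1Q\rfloor\}$ and $\gamma=2\varepsilon/\sqrt m$. The derivative bounds remain valid. For small $c_1$ and large $C_0$, we have $m\ge1$, the right side of (21) is at most $\Delta$, and (22) is at least $\max\{1,cQ/m\}$.

If $m=\bar m$, the method follows all these cycles. Otherwise it follows the first, which already has $\lfloor c_1Q\rfloor$ steps. At all these iterates $\|g_k\|\ge\gamma\sqrt m=2\varepsilon$. □

The second proposition concerns Step 4. It is in the spirit of the example in [23], which shows that the convergence theory of PRP-type methods depends on bounded level sets.

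**Proposition 4.2** *There are absolute constants $L,M,\Delta$ such that, for every $N$, some problem on $\mathbb R^3$ satisfying Assumption 1 has the following property. Algorithm 1 without Step 4, with $\varepsilon=1/2$ and suitable steps admissible for (W), takes at least $N$ steps.*

*Proof* Start in the plane with a unit vector $g_1$ and $p_1=-g_1$. Let $g_{k+1}$ be a unit vector orthogonal to $p_k$ with $g_{k+1}^Tg_k\le0$. Then
$$\nu_{k+1}=-(1-1/S_k)^{1/2}\in(-1,0],$$
so (3) does not restart. Define $p_{k+1}$ by (7). Then $S_{k+1}=(1-\nu_{k+1})^2S_k+1\ge2S_k$.

Choose $x_{k+1}=x_k+t_kp_k$ at distance at least $2$ from all earlier points, with $0<t_k\|p_k\|\le4k+1$. This is possible because each earlier point excludes an interval of length at most $4$. The numbers $f_k=\frac12\sum_{i\ge k}t_i$ are then bounded by an absolute constant.

Let $\kappa$ be a smooth cutoff that equals $1$ on the disc of radius $1/2$ and vanishes outside the unit disc. For $(x,y)\in\mathbb R^2\times\mathbb R$, put
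$$f(x,y)=\sum_{k\le N+1}\kappa(x-x_k)\big(f_k+g_k^T(x-x_k)\big)+\Big(1-\sum_{k\le N+1}\kappa(2x-2x_k)\Big)\sin y+\Gamma\big(\|(x,y)\|-r\big),$$
where $r=1+\max_{k\le N+1}\|x_k\|$. Assumption 1 holds with absolute constants.

At $(x_k,0)$ the value is $f_k$ and the gradient is $(g_k,0)$. Each step thus ends with zero slope and lowers $f$ by $t_k/2$, so it is admissible for (W). At any point of the convex hull of the iterates, either $\nabla_xf=g_k$ for some $k$, or $\partial_yf=1$. Hence neither stopping test is met. □

## 5 Conclusion

Under Assumption 1 and for small $\varepsilon$, the restarted HS method of Algorithm 1 needs order $\varepsilon^{-11/6}$ iterations and $\varepsilon^{-5/3}$ restarts in the worst case over all dimensions. The dependence on $L$, $M$ and $\Delta$ is sharp as well. With exact searches and averaged output, $11/6$ is also the best iteration exponent that a choice of restart period can give the classical HS and PRP methods.

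In the notation (6), steepest descent needs order $Q$ steps, the restarted HS method $\eta^{1/2}Q$, and optimal first-order methods $\eta^{3/4}Q$ [13, 15]. The gain over steepest descent comes from the conjugacy condition. The remaining gap cannot be closed by any method covered by Theorem 4.1, because a very small nonlinearity can trigger the restart property in every cycle.
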